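# A Short Proof of the Efficiency of the Log-Determinant Estimator for Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with vector-valued regression by a multilayer perceptron (MLP) when the noise covariance is unknown. Rynkiewicz showed that minimizing the log-determinant of the residual covariance matrix is asymptotically as good as generalized least squares with the true covariance. We give a short, self-contained proof which treats both estimators at once and computes neither the gradient nor the Hessian of the cost function. It needs two moments of the input instead of three.

## 1 Introduction

Let $(Y_t,Z_t)_{t\ge1}$ be independent copies of a pair $(Y,Z)$, with $Y\in\mathbb R^d$, satisfying
$$Y=F_{W^0}(Z)+\varepsilon ,$$
where

- $F_W$ is the function computed by an MLP whose weights $W$ range over a set $\Theta\subset\mathbb R^p$;
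- $E(\varepsilon\mid Z)=0$ and $E(\varepsilon\varepsilon^T\mid Z)=\Gamma_0$, an unknown invertible matrix. This includes a centered noise with covariance $\Gamma_0$ independent of $Z$.

We write $E_n$ for the average over the first $n$ observations and $\|\cdot\|$ for the Euclidean norm of a vector or matrix. The residual covariance matrix is
$$\Gamma_n(W):=E_n\left[(Y-F_W(Z))(Y-F_W(Z))^T\right].$$
The generalized least squares estimator $W_n^*$ minimizes $\operatorname{tr}(\Gamma_0^{-1}\Gamma_n(W))$ over $\Theta$, so it requires $\Gamma_0$. The estimator $\hat W_n$ uses only the data. It minimizes
$$U_n(W):=\log\det\Gamma_n(W),$$
or equivalently $\det\Gamma_n(W)$. Any measurable choice of minimizers is allowed.

The theorem of Rynkiewicz [1] says that $\sqrt n(\hat W_n-W^0)$ and $\sqrt n(W^*_n-W^0)$ have the same limit law $\mathcal N(0,I_0^{-1})$. Here
$$I_0:=E\left(J^T\Gamma_0^{-1}J\right),$$
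and $J$ is the $d\times p$ Jacobian matrix of $W\mapsto F_W(Z)$ at $W^0$. We prove it under the following assumptions, where $\partial_k$ stands for $\partial/\partial W_k$.

**(H1)** $\Theta$ is compact and $W^0$ lies in its interior. No other $W\in\Theta$ satisfies $F_W(Z)=F_{W^0}(Z)$ a.s. The matrix $I_0$ is positive definite.

**(H2)** $E\|Z\|^2<\infty$, the map $W\mapsto F_W(z)$ is of class $C^2$, and on the convex hull of $\Theta$
$$\|\partial_kF_W(z)\|\le C(1+\|z\|),\qquad \|\partial_k\partial_lF_W(z)\|\le C(1+\|z\|^2).$$

Assumption (H1) is the framework of [1], partly implicit there and spelled out in [2, 3]. If weights are identified only up to permutations and sign changes of hidden units, as in [2], we keep in $\Theta$ the representatives of each network that are nearest to $W^0$. The bounds in (H2) hold for the usual sigmoidal MLPs, because each differentiation brings out at most one coordinate of $z$. The proof in [1] also uses $E\|Z\|^3<\infty$ and a Lipschitz bound on the second derivatives. We need neither.

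The determinant criterion goes back at least to Box and Draper [4], and we know three ways of obtaining its asymptotics.

- The proof in [1, 2, 3] computes the gradient and Hessian of $U_n$ and finds their limits at $W^0$. Following Yao [5], it adds a separate consistency argument and a control of the Hessian near $W^0$.
- One can regard $\hat W_n$ as the limit of iterated generalized least squares (Phillips [6]). This then calls on the theory of nonlinear least squares with an estimated weight matrix (Gallant [7]).
- One can estimate $W^0$ and $\Gamma_0$ jointly by Gaussian pseudo-likelihood [8]. As noted in [3], this requires more moments of the noise.

Our proof starts from the fact that, in suitable coordinates, the two estimators minimize the determinant and the trace of one matrix. These two polynomials have the same linear part at the identity. A single estimate on that matrix (Lemma 1) then gives the consistency, the rate and the limit law of both estimators. From probability theory we use only the strong law of large numbers, the central limit theorem and Slutsky's lemma.

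The ingredients are classical, and our contribution is to reduce the theorem to them. The link between the determinant and a weighted trace underlies [6]. The uniform law of large numbers is in Jennrich [9], and the consistency step uses the same limit matrix as [2, 3]. Comparing an estimator with the minimizer of an approximating quadratic is a standard device (Pollard [10, Chapter VII], van der Vaart [11, proof of Theorem 5.23]).

## 2 The expansions of $\det$ and of $W\longmapsto\Gamma_n(W)$

We first choose coordinates. Multiply $Y$, $F_W$ and $\varepsilon$ by $\Gamma_0^{-1/2}$. This multiplies $\det\Gamma_n$ by a positive constant and turns the generalized least squares cost into $\operatorname{tr}\Gamma_n$. Then take $I_0^{1/2}(W-W^0)$ as the new parameter. Both changes preserve (H1) and (H2), so we may assume that
$$W^0=0,\qquad \Gamma_0=\mathrm{Id},\qquad I_0=E(J^TJ)=\mathrm{Id}.$$
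Each estimator now minimizes $\Phi(\Gamma_n(W))$, with $\Phi=\det$ for $\hat W_n$ and $\Phi=\operatorname{tr}$ for $W_n^*$.

### 2.1 Determinant and trace

We use two properties of the polynomial $\Phi$:
$$\Phi(\mathrm{Id}+M)\ge\Phi(\mathrm{Id})+\operatorname{tr}M\quad\text{for } M \text{ symmetric positive semidefinite},\tag{1}$$
$$\Phi(S+X)=\Phi(S)+\operatorname{tr}X+o(\|X\|)\quad\text{as }(S,X)\to(\mathrm{Id},0).\tag{2}$$
Both are obvious for the trace. For the determinant, (1) is the inequality $\prod_i(1+\mu_i)\ge1+\sum_i\mu_i$ for the eigenvalues $\mu_i\ge0$ of $M$.

For (2), view $\det(S+X)-\det S-\operatorname{tr}X$ as a polynomial in the entries of $S-\mathrm{Id}$ and $X$. It vanishes for $X=0$, so each monomial contains an entry of $X$. It has no term of degree one, since the linear part of $A\mapsto\det(\mathrm{Id}+A)$ is $\operatorname{tr}A$. Hence it is $o(\|X\|)$.

### 2.2 The residual covariance matrix

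Put
$$\delta_W:=F_W(Z)-F_0(Z),\qquad M(W):=E\left(\delta_W\delta_W^T\right).$$
By (H2), $\|\delta_W\|/\|W\|$ is bounded by a multiple of the square integrable variable $1+\|Z\|$. Dominated convergence shows that $M$ is continuous and that $E\|\delta_W-JW\|^2=o(\|W\|^2)$. Since $M(W)$ is positive semidefinite and $E\|JW\|^2=\|W\|^2$,
$$\|M(W)\|\le\operatorname{tr}M(W)=E\|\delta_W\|^2=\|W\|^2+o(\|W\|^2)\quad\text{as }W\to0.\tag{3}$$

Next put
$$L_n(W):=E_n\left(JW\varepsilon^T+\varepsilon W^TJ^T\right),\qquad \lambda_n:=\max_{\|W\|=1}\|L_n(W)\|,\qquad \xi_n:=E_n\left(J^T\varepsilon\right).$$
We have $\operatorname{tr}L_n(W)=2\xi_n^TW$, and therefore $\|\xi_n\|\le\sqrt d\,\lambda_n$. The coefficients of the linear map $L_n$ are averages of i.i.d. centered variables. These are square integrable, because $E(\|J\|^2\|\varepsilon\|^2)=d\,E\|J\|^2<\infty$. Hence
$$\lambda_n\xrightarrow{a.s.}0\qquad\text{and}\qquad E\lambda_n^2=O(1/n).\tag{4}$$

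**Lemma 1.** *There are random variables $\eta_n\to0$ a.s. such that, for all $W\in\Theta$,*
$$\left\|\Gamma_n(W)-\Gamma_n(0)+L_n(W)-M(W)\right\|\le\eta_n\|W\|^2 .$$

**Proof.** Let $r_W:=\delta_W-JW$ and $R_W:=\delta_W\delta_W^T-r_W\varepsilon^T-\varepsilon r_W^T$. As $Y-F_W(Z)=\varepsilon-\delta_W$ and $E(\varepsilon\mid Z)=0$, the matrix to be bounded is $E_nR_W-ER_W$. By Taylor's formula, $\delta_W=\sum_kW_ka_k$ and $r_W=\sum_{k,l}W_kW_lb_{kl}$, where
$$a_k:=\int_0^1(\partial_kF)_{sW}(Z)\,ds,\qquad b_{kl}:=\int_0^1(1-s)(\partial_k\partial_lF)_{sW}(Z)\,ds .$$
So $R_W=\sum_{k,l}W_kW_l\,c_{kl}(W)$ with $c_{kl}:=a_ka_l^T-b_{kl}\varepsilon^T-\varepsilon b_{kl}^T$, and the inequality holds with
$$\eta_n:=\sum_{k,l}\ \sup_{W\in\Theta}\|E_nc_{kl}(W)-Ec_{kl}(W)\| .$$

Each $c=c_{kl}$ is continuous in $W$ and bounded by a multiple of $(1+\|Z\|^2)(1+\|\varepsilon\|)$. This bound is integrable because $E(\|\varepsilon\|\mid Z)\le\sqrt d$. Thus $\eta_n\to0$ a.s. by the uniform law of large numbers, whose proof we recall.

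Given $\alpha>0$, dominated convergence gives each point of $\Theta$ a neighborhood $V$ in $\Theta$ on which the oscillation $\omega_V:=\sup_{W,W'\in V}\|c(W)-c(W')\|$ has mean less than $\alpha$. Finitely many such $V$ cover $\Theta$. The strong law, applied to each $\omega_V$ and to $c$ at one point of each $V$, gives $\limsup_n\sup_\Theta\|E_nc-Ec\|\le2\alpha$ a.s. Now let $\alpha\to0$ along a sequence. $\blacksquare$

## 3 Asymptotic properties of $\hat W_n$ and $W_n^*$

Let $\tilde W_n$ be either estimator and $\Phi$ the corresponding polynomial. Almost surely $\eta_n\to0$, $\lambda_n\to0$ and $\Gamma_n(0)=E_n(\varepsilon\varepsilon^T)\to\mathrm{Id}$. We fix such an outcome, so the argument is deterministic until the end of Lemma 2.

We begin with consistency. By Lemma 1, $\Gamma_n\to\mathrm{Id}+M$ uniformly on $\Theta$. Using (1), the uniform continuity of $\Phi$ on bounded sets and the minimality of $\tilde W_n$, we get
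$$\Phi(\mathrm{Id})+\operatorname{tr}M(\tilde W_n)\le\Phi(\Gamma_n(\tilde W_n))+o(1)\le\Phi(\Gamma_n(0))+o(1)=\Phi(\mathrm{Id})+o(1).$$
So $\operatorname{tr}M(\tilde W_n)\to0$. The function $\operatorname{tr}M$ is continuous on the compact set $\Theta$, and by (H1) it vanishes only at $0$. Hence $\tilde W_n\to0$.

**Lemma 2.** *Almost surely, $\|\tilde W_n-\xi_n\|=o(\lambda_n)$.*

**Proof.** Let $h_n\to0$ be any sequence in $\Theta$, and put $X_n:=\Gamma_n(h_n)-\Gamma_n(0)$. By Lemma 1, $X_n=M(h_n)-L_n(h_n)+o(\|h_n\|^2)$. With (3), this gives
$$\|X_n\|=O(\|h_n\|^2+\lambda_n^2),\qquad \operatorname{tr}X_n=\|h_n-\xi_n\|^2-\|\xi_n\|^2+o(\|h_n\|^2).$$
Applying (2) with $S=\Gamma_n(0)$, we obtain
$$\Phi(\Gamma_n(h_n))=\Phi(\Gamma_n(0))-\|\xi_n\|^2+\|h_n-\xi_n\|^2+o(\|h_n\|^2+\lambda_n^2).\tag{5}$$
We may take $h_n=\tilde W_n$. We may also take $h_n=\xi_n$, which tends to the interior point $0$ and so lies in $\Theta$ for large $n$. Since $\Phi(\Gamma_n(\tilde W_n))\le\Phi(\Gamma_n(\xi_n))$ and $\|\xi_n\|\le\sqrt d\,\lambda_n$, subtracting the two instances of (5) yields
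$$\|\tilde W_n-\xi_n\|^2=o\left(\|\tilde W_n\|^2+\lambda_n^2\right)=o\left(\|\tilde W_n-\xi_n\|^2\right)+o(\lambda_n^2).$$
The first term on the right is absorbed by the left-hand side. $\blacksquare$

We can now state the theorem in the original coordinates.

**Proposition 1.** *Under (H1) and (H2), $\hat W_n$ and $W_n^*$ converge almost surely to $W^0$, and*
$$\sqrt n(\hat W_n-W^0)\xrightarrow{Law}\mathcal N(0,I_0^{-1}),\qquad \sqrt n(W^*_n-W^0)\xrightarrow{Law}\mathcal N(0,I_0^{-1}).$$
*Moreover, $\sqrt n(\hat W_n-W_n^*)\to0$ in probability.*

**Proof.** Consistency was shown above. In the coordinates of Section 2, $\sqrt n\lambda_n$ is bounded in probability by (4). Lemma 2 then gives $\sqrt n(\tilde W_n-\xi_n)\to0$ in probability, with the same $\xi_n$ for both estimators. This proves the last assertion.

The vector $J^T\varepsilon$ is centered, with covariance $E(J^T\varepsilon\varepsilon^TJ)=E(J^TJ)=\mathrm{Id}$. By the central limit theorem and Slutsky's lemma, $\sqrt n\,\tilde W_n$ converges in law to $\mathcal N(0,\mathrm{Id})$. Multiplying by $I_0^{-1/2}$ returns to the original coordinates. $\blacksquare$

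Thus $\hat W_n$ is asymptotically optimal in the sense of [1].

The proof also gives an extension to time series, as anticipated in [1]. Suppose that $(Y_t,Z_t)$ is stationary and ergodic, and that $\varepsilon_t$ has mean $0$ and covariance $\Gamma_0$ given $Z_t$ and the earlier observations. The summands of $L_n$ and $\xi_n$ are then stationary, ergodic, square integrable martingale differences. Such sequences are uncorrelated and satisfy the central limit theorem [12]. With the ergodic theorem in place of the strong law, every step is unchanged.

## 4 Conclusion

Once the noise is whitened, the residual covariance matrix near the true weights is close to the identity, where the determinant varies like the trace to first order. The two cost functions therefore share the quadratic approximation (5), and both estimators follow its minimizer $\xi_n$. This proves Rynkiewicz's theorem with two moments of the input and two derivatives of the network. It also shows that the two estimators differ by $o_P(n^{-1/2})$.
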